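# On the Region of Robust Feasibility for Uncertain Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a feasible convex program with $q$ affinely perturbed constraints. Each constraint has its own radius and its own compact convex uncertainty set, with the origin in its interior. The radius vectors for which the robust counterpart is feasible form a region $\mathcal R$. For given uncertainty sets, we obtain an exact formula for the largest $\Theta$ such that $\Theta\operatorname{conv}\mathcal R\subset\mathcal R$ for all convex constraints. The formula characterizes the uncertainty sets for which the region is always convex, and gives sharp constants for boxes and ellipsoids. We also determine, up to absolute constants, how well such regions approximate arbitrary down-closed subsets of $[0,1]^q$. If the uncertainty sets lie within a factor $\kappa\ge q\ge2$ of one another and the number of variables is unrestricted, the worst-case error has order $\log q/\log\kappa$.

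*Keywords.* Uncertain convex program; Radius of robust feasibility; Uncertainty set; Convex hull; Fractional programming

## 1. Introduction

Robust optimization, which goes back to Soyster [1], requires a decision to satisfy the constraints for every data vector in an uncertainty set; see the monograph [2]. If this set is too large, no such decision exists. The radius of robust feasibility measures how far the set can be enlarged.

Goberna et al. computed this radius under ball uncertainty for linear semi-infinite programs [3] and for classes of convex programs [4]. Chuong and Jeyakumar [5] treated linear programs with a general compact convex uncertainty set. Li and Wang [6] extended their formula to convex programs whose constraints all share one such set. Convex systems were studied further in [7]. Liers, Schewe and Thürauf [8] allowed integer variables and a different set for each constraint, and [9] surveys the subject. In these works the radius is a single number.

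One constraint can often be protected better at the expense of another. We therefore give each constraint its own radius and ask: *what shapes can the set of feasible radius vectors have, and how do they depend on the uncertainty sets?* In the model of [6] the answer is classical in nature, since the region is convex. This turns out to depend entirely on the constraints sharing one shape of uncertainty. Our two main results describe what happens otherwise.

The first, Theorem 3.1, is an exact formula for the worst-case gap between the region and its convex hull, for any given uncertainty sets with the origin in their interiors. For sets within a factor $\kappa$ of one another, the gap can be arbitrarily close to $\kappa$ with boxes. For centred ellipsoids lying between a fixed ellipsoid and its $\kappa$-fold dilate, it is at most $(\kappa+\kappa^{-1})/2$, however many constraints there are.

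The second, Theorem 3.7, shows that linear constraints with box uncertainty approximate every compact down-closed set when the dimension and $\kappa$ may grow. For $\kappa\ge q\ge2$, the worst-case error on $[0,1]^q$ has order $\log q/\log\kappa$. Neither general convex constraints nor general uncertainty sets improve this order.

The convexity for a common set is a form of the transformation of Charnes and Cooper [10] and Schaible [11] for ratios with one denominator. The closest work we know on nonconvex regions of ratios concerns wireless power control. Wong [12] studies the concavity of the feasible signal-to-noise region. Cavalcante, Piotrowski and Stańczak [13] describe utility regions by nonlinear spectral radii and give sufficient conditions for convexity. Our fixed-point step adapts the usual proof of the Perron–Frobenius theorem from Brouwer's theorem. We know of no earlier form of either main result.

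Section 2 contains the definitions and auxiliary results. Section 3 contains the theorems, their consequences and examples.

## 2. Preliminaries

Let $J=\{1,\dots,q\}$. For nonempty $I\subset J$, let $\Delta_I$ be the set of probability vectors in $\mathbb R^q$ supported in $I$. We write $e_j$ for the unit vectors, $\mathbf 1$ for the vector of ones and $d(x,P)$ for the Euclidean distance to a set $P$. Logarithms are natural. A set $D\subset\mathbb R^q_+$ is *down-closed* if $0\le\beta\le\alpha\in D$ implies $\beta\in D$. For a compact convex set $Z$ with $0\in\operatorname{int}Z$, its Minkowski functional is $\phi_Z(z)=\inf\{t>0:z\in tZ\}$.

We use the following standard facts.

**Lemma 2.1.**

(i) [14, Corollary 16.4.1] If finitely many closed convex sets have a common interior point, the support function of their intersection is the infimal convolution of their support functions.

(ii) (Kantorovich inequality [15, Section 7.4]) If $M$ is symmetric with eigenvalues in $[1,\kappa^2]$, then $(v^\top Mv)(v^\top M^{-1}v)\le\frac14(\kappa+\kappa^{-1})^2\|v\|^4$ for all $v$.

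Throughout, $Z_1,\dots,Z_q\subset\mathbb R^{n+1}$ are compact convex sets with the origin in their interiors, and $\bar g_j:\mathbb R^n\to\mathbb R$ are convex functions. For $\alpha\in\mathbb R^q_+$, consider the robust constraints
$$
(\mathrm{RP}_\alpha)\qquad \bar g_j(x)+a_j^\top x-b_j\le0\quad\forall (a_j,b_j)\in(\bar a_j,\bar b_j)+\alpha_jZ_j,\quad j\in J .
$$
The objective does not affect feasibility and is omitted. Put
$$
G_j(x)=\bar g_j(x)+\bar a_j^\top x-\bar b_j,\qquad \sigma_j(x,\tau)=\max_{(a,b)\in Z_j}(a^\top x-b\tau),\qquad h_j(x)=\sigma_j(x,1).
$$
Each $\sigma_j$ is sublinear and positive off the origin. Thus $h_j$ is convex, Lipschitz and bounded below by a positive multiple of $1+\|x\|$. The constraints of $(\mathrm{RP}_\alpha)$ read
$$
G_j(x)+\alpha_jh_j(x)\le0,\qquad j\in J. \tag{1}
$$
By a *system* we mean finite convex functions $G_1,\dots,G_q$ for which $(\mathrm{RP}_0)$ is feasible.

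**Definition 2.2.** The *region of robust feasibility* of a system is
$$
\mathcal R=\{\alpha\in\mathbb R^q_+:(\mathrm{RP}_\alpha)\text{ is feasible}\}.
$$
A solution $x$ of (1) is called a *witness* for $\alpha$.

The region contains $0$ and is down-closed. It is bounded because each $G_j$ has an affine minorant. The radius of robust feasibility is $\rho=\sup\{t\ge0:t\mathbf 1\in\mathcal R\}$.

Increasing $b_j$ only relaxes a constraint, so it is natural to replace $Z_j$ by $\hat Z_j=Z_j+\mathbb R_+(0_n,1)$.

**Definition 2.3.** The *alignment constant* of $Z_1,\dots,Z_q$ is
$$
\Theta=\inf_{x\in\mathbb R^n}\ \max\Big\{a^\top x-b:\ (a,b)\in\bigcap_{j\in J}\frac{1}{h_j(x)}\hat Z_j\Big\}. \tag{2}
$$

In words, we rescale the sets so that all of them touch the hyperplane $a^\top x-b=1$, and measure how close their intersection comes to it. The maximum is attained because the part of the intersection where $a^\top x-b\ge0$ is compact and nonempty.

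Let $H=\mathbb R^n\times\mathbb R_+$. Given points $x^j$ and a probability vector $\theta$, write
$$
x(\theta)=\sum_j\theta_jx^j,\qquad A_j(\theta)=\frac{\theta_jh_j(x^j)}{h_j(x(\theta))},\qquad A(\theta)=\sum_jA_j(\theta).
$$

**Lemma 2.4.**

(i) *We have*
$$
\Theta=\inf\Big\{\sum_{j\in J}\frac{\sigma_j(y^j)}{\sigma_j(y)}:\ y^j\in H,\ y=\sum_{j\in J}y^j\ne0\Big\}. \tag{3}
$$
*In particular, $0<\Theta\le1$, and $\Theta$ is unchanged if each $Z_j$ is multiplied by a positive number.*

(ii) *For every $t>\Theta$ there are $I\subset J$, affinely independent points $x^j$ $(j\in I)$ and a minimizer $\bar\theta$ of $A$ on $\Delta_I$ such that $A(\bar\theta)<t$ and $\bar\theta_j>0$ for all $j\in I$.*

*Proof.* (i) The support function of $\hat Z_j$ at $(x,-\tau)$ equals $\sigma_j(x,\tau)$ if $\tau\ge0$, and $+\infty$ otherwise. Lemma 2.1(i) therefore gives (3) with $y$ restricted to the form $(x,1)$. Homogeneity and continuity remove this restriction. Taking $y^1=y$ and the other vectors zero shows $\Theta\le1$. If $\sigma_j\le C\sigma_l$ for all $j,l$, the sum in (3) is at least $C^{-2}\sum_j\sigma_1(y^j)/\sigma_1(y)\ge C^{-2}$.

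(ii) By continuity, the sum in (3) is less than $t$ for some $y^j=\theta_j(x^j,1)$ with all $\theta_j>0$. By homogeneity we may take $\theta\in\Delta_J$, and the sum is then $A(\theta)$. Among the minimizers of $A$ on $\Delta_J$, choose $\bar\theta$ with smallest support $I$.

Suppose that the points $x^j$, $j\in I$, are affinely dependent. Then some $v\ne0$ supported in $I$ satisfies $\sum v_j=0$ and $\sum v_jx^j=0$. Along $\bar\theta+sv$ the point $x(\cdot)$ is fixed, so $A$ is affine in $s$. It has a local minimum at $s=0$ and is therefore constant. Increasing $s$ until a coordinate vanishes gives a minimizer with smaller support, a contradiction. □

**Lemma 2.5.** *Let $\alpha^1,\dots,\alpha^N\in\mathcal R$ have witnesses $x^1,\dots,x^N$, and let $c_i>0$. Then $\mathcal R$ contains the vector $\alpha$ given by*
$$
\alpha_j=\frac{\sum_ic_ih_j(x^i)\,\alpha^i_j}{\sum_ic_ih_j(x^i)},\qquad j\in J.
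$$

*Proof.* Put $\tau=\sum c_i$ and $x=\sum c_ix^i/\tau$. By convexity and (1),
$$
\tau\big(G_j(x)+\alpha_jh_j(x)\big)\le\sum_ic_ih_j(x^i)(\alpha_j-\alpha_j^i)=0.\qquad\square
$$

## 3. Main Results

We begin with the exact formula for the worst-case nonconvexity of the region.

**Theorem 3.1.** *Fix $Z_1,\dots,Z_q$, and let $\Theta$ be given by (2). Then every system satisfies*
$$
\Theta\operatorname{conv}\mathcal R\subset\mathcal R. \tag{4}
$$
*For every $t>\Theta$ there is a system with the same uncertainty sets and with $\rho>0$ such that $t\operatorname{conv}\mathcal R\not\subset\mathcal R$.*

*Proof.* First we prove (4). Let $\alpha=\sum_{i=1}^Np_i\alpha^i$, where $p_i>0$, $\sum p_i=1$, and $\alpha^i\in\mathcal R$ has witness $x^i$. For $s\in\Delta_J$, put
$$
c_i(s)=p_i\max_{l\in J}\frac{s_l}{h_l(x^i)}>0,\qquad y(s)=\sum_ic_i(s)(x^i,1).
$$
The map $s\mapsto(\sigma_j(y(s)))_{j\in J}\big/\sum_l\sigma_l(y(s))$ sends $\Delta_J$ continuously into itself. By Brouwer's theorem there are $s\in\Delta_J$ and $\lambda>0$ such that $y=y(s)$ satisfies
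$$
\sigma_j(y)=\lambda s_j,\qquad j\in J. \tag{5}
$$
Write $c_i=c_i(s)$ and $y=\tau(x,1)$. Since $c_ih_j(x^i)\ge p_is_j$, convexity, (1) and (5) give
$$
\tau G_j(x)\le\sum_ic_iG_j(x^i)\le-\sum_ic_ih_j(x^i)\alpha_j^i\le-s_j\alpha_j=-\frac{\alpha_j}{\lambda}\,\tau h_j(x).
$$
Hence $\alpha/\lambda\in\mathcal R$.

It remains to bound $\lambda$. For each $i$, choose an index $l(i)$ attaining the maximum in $c_i(s)$, and set
$$
y^j=\sum_{i:\,l(i)=j}c_i(x^i,1)\in H .
$$
Then $\sum_jy^j=y$, and sublinearity gives $\sigma_j(y^j)\le s_j\sum_{i:\,l(i)=j}p_i$. By (3) and (5),
$$
\Theta\le\sum_j\frac{\sigma_j(y^j)}{\sigma_j(y)}\le\frac1\lambda .
$$
As $\mathcal R$ is down-closed, $\Theta\alpha\in\mathcal R$.

Now let $t>\Theta$, and take $I$, $x^j$ and $\bar\theta$ from Lemma 2.4(ii). Define
$$
\bar\alpha=\sum_{j\in I}A_j(\bar\theta)e_j,\qquad \beta=\frac{t}{A(\bar\theta)}\,\bar\alpha .
$$
Then $\beta_j>\bar\alpha_j>0$ for $j\in I$. Let $P$ be the simplex with vertices $x^j$, $j\in I$. By affine independence there are affine functions $\ell_j$ on $\mathbb R^n$ with
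$$
\ell_j(x(\theta))=\theta_jh_j(x^j),\qquad\theta\in\Delta_I,\ j\in I.
$$
Let $M$ be a common Lipschitz constant of the functions $\beta_jh_j-\ell_j$. Consider the system
$$
G_j=-\ell_j+M\,d(\cdot,P)\quad(j\in I),\qquad G_j=-1\quad(j\notin I).
$$
All $G_j$ are negative at $x(\bar\theta)$, so $\rho>0$. For $j\in I$, the point $x^j$ is a witness for $e_j$. Therefore $\beta\in t\operatorname{conv}\mathcal R$.

Suppose that $\beta\in\mathcal R$. By the choice of $M$, the projection onto $P$ of a witness for $\beta$ is again a witness. So some $\theta\in\Delta_I$ satisfies $\beta_jh_j(x(\theta))\le\theta_jh_j(x^j)$ for all $j\in I$. The convex functions
$$
f_j(\xi)=\bar\alpha_jh_j(x(\xi))-\xi_jh_j(x^j),\qquad j\in I,
$$
are then negative at $\theta$ and zero at $\bar\theta$. For small $\varepsilon>0$, the point $\theta'=\bar\theta+\varepsilon(\bar\theta-\theta)$ lies in $\Delta_I$. Since $\bar\theta=(\theta'+\varepsilon\theta)/(1+\varepsilon)$, convexity forces $f_j(\theta')>0$. This says that $A_j(\theta')<A_j(\bar\theta)$ for every $j\in I$, which contradicts the minimality of $\bar\theta$. Thus $\beta\notin\mathcal R$. □

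The case $\Theta=1$ can be recognized directly from the uncertainty sets.

**Corollary 3.2.** *The region is convex for every system if and only if $\hat Z_1,\dots,\hat Z_q$ are positive multiples of one another. If all $Z_j$ are symmetric about the origin, this means that the $Z_j$ are positive multiples of one another.*

*Proof.* The function $h_j$ determines $\sigma_j$ on $H$, and hence determines $\hat Z_j$. In the symmetric case it determines $Z_j$. By Theorem 3.1, it thus suffices to show that $\Theta=1$ exactly when the $h_j$ are proportional.

If they are proportional, sublinearity and (3) give $\Theta=1$. Conversely, let $\Theta=1$ and fix $x$. By (2) there is $(a,b)$ with $a^\top x-b\ge1$ and
$$
a^\top x'-b\le h_j(x')/h_j(x)\qquad\text{for all }x'\in\mathbb R^n,\ j\in J.
$$
So $a$ is a subgradient at $x$ of every function $h_j/h_j(x)$. At almost every $x$ all the $h_j$ are differentiable, and there $\nabla\log h_j(x)=a$ for all $j$. The locally Lipschitz functions $\log h_j-\log h_l$ have zero gradient almost everywhere, so they are constant. □

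**Remark 3.3.** Let $V(c)=\sup_{\alpha\in\mathcal R}c^\top\alpha$ be the best weighted sum of radii. By the minimax theorem, $\min_{c\in\Delta_J}V(c)$ equals the supremum of $\min_j\alpha_j$ over $\operatorname{conv}\mathcal R$. Hence (4) gives
$$
\Theta\min_{c\in\Delta_J}V(c)\le\rho\le\min_{c\in\Delta_J}V(c).
$$

Next we estimate $\Theta$ for the usual classes of uncertainty sets.

**Corollary 3.4.** *Let $\kappa\ge1$.*

(i) *Suppose that $Z_j\subset\kappa Z_l$ for all $j,l$, and that at most $k\le q$ of the sets are distinct. With $r=\min\{k,n+1\}$,*
$$
\frac1\Theta\le\frac{1+(r-1)\kappa}{r}.
$$
*For all $n$, $k$, $q$ and $\kappa$, equality holds for suitable boxes.*

(ii) *Suppose that $S,Z_1,\dots,Z_q$ are ellipsoids centred at the origin, with $S\subset Z_j\subset\kappa S$. Then*
$$
\frac1\Theta\le\frac{\kappa+\kappa^{-1}}2 .
$$
*Equality holds for two ellipses in the plane.*

(iii) *Let $q=2$, let $Z_1,Z_2$ be symmetric about the origin, and put $\delta^2=\max(\sigma_1/\sigma_2)\cdot\max(\sigma_2/\sigma_1)$. Then*
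$$
\frac{\delta-1}2\le\frac1\Theta\le\frac{\delta+1}2 .
$$

*Proof.* (i) By Lemma 2.4(ii), we may restrict (3) to families with at most $n+1$ nonzero vectors. Adding together vectors that belong to equal sets does not increase the sum. So we may assume that at most $r$ vectors are nonzero.

Put $t_j=\sigma_j(y^j)$ and normalize so that $\sum t_j=1$. Then $\sigma_j(y)\le t_j+\kappa(1-t_j)$. The function $s\mapsto s/(\kappa-(\kappa-1)s)$ is convex on $[0,1]$ and vanishes at $0$. Jensen's inequality gives
$$
\sum_j\frac{\sigma_j(y^j)}{\sigma_j(y)}\ge\sum_j\frac{t_j}{\kappa-(\kappa-1)t_j}\ge\frac r{1+(r-1)\kappa}.
$$
For equality, let $Z_j$, $j\le r$, be the centred box with half-width $1$ in coordinate $j$ and $\kappa$ in all other coordinates. Let $Z_j=Z_1$ for $j>r$. In (3), take $y^j=e_j$ for $j\le r$ and $y^j=0$ otherwise.

(ii) Write $Z_j=\{z:z^\top Q_j^{-1}z\le1\}$ and $S=\{z:z^\top Q_0^{-1}z\le1\}$, so that $Q_0\preceq Q_j\preceq\kappa^2Q_0$. Fix $x$ and put
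$$
u=(x,-1),\qquad t=\frac{2}{\kappa+\kappa^{-1}},\qquad z=\frac{tQ_0u}{u^\top Q_0u}.
$$
Then $u^\top z=t$. With $v=Q_0^{1/2}u$ and $M_j=Q_0^{-1/2}Q_jQ_0^{-1/2}$, Lemma 2.1(ii) yields
$$
h_j(x)^2\,z^\top Q_j^{-1}z=t^2\,\frac{(v^\top M_jv)(v^\top M_j^{-1}v)}{\|v\|^4}\le1 .
$$
Thus $z\in Z_j/h_j(x)$ for every $j$, and (2) gives $\Theta\ge t$.

For equality, take $Q_1=\operatorname{diag}(1,\kappa^2)$ and $Q_2=\operatorname{diag}(\kappa^2,1)$. For $y^1=(\kappa^2,1)$ and $y^2=(1,\kappa^2)$, both terms in (3) equal $\kappa/(1+\kappa^2)$.

(iii) Rescale the sets so that both maxima equal $\delta$. The upper bound is then (i). For the lower bound, assume $\delta>1$. By symmetry there are $y^1,y^2\in H$ with $\sigma_1(y^1)=\sigma_2(y^2)=1$ and $\sigma_2(y^1)=\sigma_1(y^2)=\delta$. The triangle inequality gives $\sigma_j(y^1+y^2)\ge\delta-1$ for $j=1,2$. Hence $\Theta\le2/(\delta-1)$. □

**Example 3.5.** (i) Let $n=1$, $G_1(x)=-x$ and $G_2(x)=-1$. Take $Z_1=[-1,1]\times[-\kappa,\kappa]$ and $Z_2=[-\kappa,\kappa]\times[-1,1]$, for which $\Theta=2/(1+\kappa)$. Then
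$$
\mathcal R=\Big\{\alpha\ge0:\ \alpha_1\le\frac x{x+\kappa},\ \ \alpha_2\le\frac1{\kappa x+1}\ \text{ for some }x\ge0\Big\}.
$$
Either constraint can be given any radius below $1$, whereas $\rho=1/(1+\kappa)=\Theta/2$. So the constant in (4) cannot be improved even for this linear system.

(ii) Let $N=n+1$, let $Z_1=[-1,1]^N$, and let $Z_2$ be the $\ell_1$-ball of radius $\sqrt N$. Then $\sigma_1=\|\cdot\|_1$, $\sigma_2=\sqrt N\|\cdot\|_\infty$ and $\delta=\sqrt N$. For $y^1=e_N$ and $y^2=\mathbf 1/\sqrt N$, both terms in (3) equal $1/(1+\sqrt N)$. Together with Corollary 3.4(iii), this gives
$$
\frac1\Theta=\frac{1+\sqrt{n+1}}2 .
$$
For the cube and the Euclidean ball, the same corollary shows that $1/\Theta$ is within $1/2$ of $(n+1)^{1/4}/2$.

We now ask which sets occur as regions. For the model of [6], ordinary duality gives a complete answer up to closure. Let $E_j=\operatorname{epi}G_j^*=\operatorname{epi}\bar g_j^*+(\bar a_j,\bar b_j)$, where $*$ denotes the convex conjugate.

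**Theorem 3.6.** *Consider systems with a common uncertainty set $Z_1=\dots=Z_q=Z$.*

(i) *As $n$, $Z$ and the system vary, the closures of the regions are exactly the nonempty compact convex down-closed subsets of $\mathbb R^q_+$.*

(ii) *If $\rho>0$, then for every nonzero $c\in\mathbb R^q_+$,*
$$
V(c)=\min\Big\{\phi_Z(-u,-s):\ (u,s)\in\sum_{j\in J}\lambda_jE_j,\ \lambda\ge c\Big\}. \tag{6}
$$

*Proof.* Write $h=h_j$.

(i) Every region is nonempty, bounded and down-closed, and it is convex by Corollary 3.2. Its closure inherits these properties. Conversely, let $D\subset[0,r]^q$, $r>0$, be a nonempty compact convex down-closed set. Take $n=q$ and
$$
Z=\operatorname{conv}\{\pm(e_1/r,0),\dots,\pm(e_q/r,0),\pm(0_n,1)\},\qquad G_j(x)=-x_j+d(x,D).
$$
Then $h(x)=\max\{1,\|x\|_\infty/r\}$, and every $\alpha\in D$ is its own witness. If $x$ is a witness for $\alpha$ and $p$ is the projection of $x$ onto $D$, then $\alpha_j\le x_j-d(x,D)\le p_j$ for all $j$. Hence $\mathcal R=D$.

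(ii) Let $t\ge0$. By (1), $V(c)\le t$ means that $\sum c_jG_j+th\ge0$ on the nominal feasible set. Since $\rho>0$, Slater's condition holds. By the multiplier theorem [14, Theorem 28.2], $V(c)\le t$ if and only if some $\lambda\ge c$ satisfies $\sum\lambda_jG_j+th\ge0$ on $\mathbb R^n$.

By the minimax theorem and the compactness of $Z$, the latter inequality holds if and only if some $(a,b)\in Z$ satisfies
$$
\sum_j\lambda_jG_j(x)+t(a^\top x-b)\ge0\qquad\text{for all }x.
$$
This says that $-t(a,b)\in\operatorname{epi}(\sum\lambda_jG_j)^*$. As the $G_j$ are finite and $\lambda\ne0$, this epigraph equals $\sum\lambda_jE_j$ [14, Theorem 16.4]. Formula (6) follows. □

When $\rho>0$, minimizing (6) over $c\in\Delta_J$ and using Remark 3.3 recovers the formula of Li and Wang [6, Theorem 3.1], namely $\rho=\inf\{\phi_Z(-u,-s):(u,s)\in\operatorname{conv}\bigcup_jE_j\}$.

With different uncertainty sets, the class of regions is much larger. Let $d_\infty$ be the Hausdorff distance in the maximum norm, and define
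$$
\eta(q,\kappa)=\sup_D\ \inf_{\mathcal R}\ d_\infty(D,\mathcal R).
$$
Here $D$ ranges over the nonempty compact down-closed subsets of $[0,1]^q$. The set $\mathcal R$ ranges over the regions of all systems with $q$ constraints, in any number of variables, whose uncertainty sets satisfy $Z_j\subset\kappa Z_l$ for all $j,l$.

**Theorem 3.7.** *For all $q\ge2$ and $\kappa>1$,*
$$
\frac{\log q}{6\log q+12\log\kappa}\le\eta(q,\kappa)\le\frac{\log q}{\log\kappa}.
$$
*The upper bound holds already for linear constraints with box uncertainty.*

*Proof.* We start with the upper bound. Fix $D$ and put $\varepsilon=\log q/\log\kappa$. Choose $\alpha^1,\dots,\alpha^N\in D$, $N\ge2$, such that every point of $D$ is within $\varepsilon$ of one of them in the maximum norm. Repetitions are allowed. Let $n=N-1$, write $y=(x,1)$, and put
$$
w_{ji}=\kappa^{-\alpha_j^i},\qquad Z_j=\prod_{i=1}^N[-w_{ji},w_{ji}],\qquad G_j(x)=-\sum_{i=1}^Nw_{ji}\alpha_j^iy_i .
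$$
Then $Z_j\subset\kappa Z_l$ and $h_j(x)=\sum_iw_{ji}|y_i|$. The point $x=0$ is a witness for $\alpha^N$. Letting $x=se_i$ with $s\to\infty$ shows that $\alpha^i\in\operatorname{cl}\mathcal R$ for $i<N$. So every point of $D$ has distance at most $\varepsilon$ from $\mathcal R$.

Conversely, let $\alpha\in\mathcal R$ have witness $x$. Put $c_i=|y_i|/\|y\|_1$ and $u_{ij}=(\alpha_j^i-\alpha_j)\log\kappa$. From (1) and $y_i\le|y_i|$ we obtain
$$
\sum_ic_i\,u_{ij}\exp(-u_{ij})\ge0,\qquad j\in J.
$$
The function $u\exp(-u)$ is at most $1/2$ everywhere, and at most $-q\log q$ for $u\le-\log q$. Consequently, for each $j$,
$$
\sum_{i:\,u_{ij}\le-\log q}c_i\le\frac1{2q\log q}<\frac1q .
$$
Since $\sum c_i=1$, some index $i$ has $u_{ij}>-\log q$ for all $j$. Thus $\alpha\le\alpha^i+\varepsilon\mathbf 1$. As $D$ is down-closed, $\alpha$ is within $\varepsilon$ of $D$.

For the lower bound, put $m=\lceil2\log\kappa/\log q\rceil$ and $\varepsilon=1/(6m)$. It suffices to show that $\eta(q,\kappa)\ge\varepsilon$. Suppose not. For $a\in\{0,\dots,m\}^q$, write $|a|=\sum a_j$. For $L=0,\dots,qm$, let $D_L$ be the smallest down-closed set containing all $a/m$ with $|a|=L$. Choose admissible regions $\mathcal R_L$ with
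$$
d_\infty(D_L,\mathcal R_L)<\varepsilon. \tag{7}
$$
For each $a$, choose $\alpha^a\in\mathcal R_{|a|}$ with $\alpha^a\ge a/m-\varepsilon\mathbf 1$, and a witness $x^a$. Using the functions $h_j$ of the system with region $\mathcal R_{|a|}$, put
$$
w_j(a)=\frac{h_j(x^a)}{\min_lh_l(x^a)}\in[1,\kappa].
$$

Fix $b\in\{1,\dots,m\}^q$ and let $L=|b|-1$. Define a $q\times q$ matrix $B$ by
$$
B_{jj}=0,\qquad B_{ji}=\frac{w_j(b-e_i)}{w_j(b-e_j)}\quad(i\ne j).
$$
It is nonnegative and irreducible. By the Perron–Frobenius theorem, $Bc=\mu c$ for some $\mu>0$ and some vector $c>0$. We claim that $\mu<1/2$.

Apply Lemma 2.5 to the $q$ points $\alpha^{b-e_i}\in\mathcal R_L$, with coefficients $c_i/\min_lh_l(x^{b-e_i})$. In the average defining coordinate $j$, the point $\alpha^{b-e_j}$ has weight $c_j/(c_j+(Bc)_j)=1/(1+\mu)$. We therefore obtain $\alpha\in\mathcal R_L$ with
$$
\alpha_j\ge\frac1m\Big(b_j-\frac1{1+\mu}\Big)-\varepsilon,\qquad j\in J.
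$$
If $\mu\ge1/2$, then $\alpha_j\ge(b_j-1)/m+\varepsilon$ for every $j$. But no $a$ with $|a|=L$ dominates $b$, so every point of $D_L$ has some coordinate $j$ at most $(b_j-1)/m$. This contradicts (7) and proves the claim.

The product of $c_i/c_j$ over all ordered pairs $i\ne j$ is $1$. The inequality of arithmetic and geometric means gives
$$
\frac12>\mu=\frac1q\sum_{i\ne j}B_{ji}\frac{c_i}{c_j}\ge(q-1)\Big(\prod_{i\ne j}B_{ji}\Big)^{1/(q(q-1))}.
$$
Since $2(q-1)\ge q$, it follows that
$$
\frac1{q(q-1)}\sum_{i\ne j}\big[\log w_j(b-e_j)-\log w_j(b-e_i)\big]>\log q. \tag{8}
$$

Finally, average (8) over $b\in\{1,\dots,m\}^q$. For fixed $i\ne j$, the translates of this grid by $-e_j$ and by $-e_i$ share $(m-1)^2m^{q-2}$ of their $m^q$ points. The shared terms cancel, and $0\le\log w_j\le\log\kappa$. The average of each bracket is therefore at most $(2/m)\log\kappa$. By the choice of $m$, this is at most $\log q$, contradicting (8). □

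**Remark 3.8.** For $\kappa\ge q$, the two bounds differ by a factor of at most $18$. Thus, for $0<\varepsilon<1/18$, approximating all down-closed sets within $\varepsilon$ requires, and is achieved by, a ratio $\kappa$ with $\log\kappa$ of order $\varepsilon^{-1}\log q$. Theorem 3.7 concerns approximation with an unrestricted number of variables. It does not identify the sets that are exactly regions for different uncertainty sets, and we leave that question open.
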